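# Interference is the price of stable working memory in rotation-symmetric networks

Claude

*Autonomous unpublished manuscript*

## Summary

Short-term facilitation has two effects in ring attractor models of working memory: it slows the diffusion of the stored angle, and it pulls responses toward the previous target. We prove that a tradeoff of this kind holds in every rotation-symmetric network with Poisson spiking or Gaussian current noise, provided its rates are bounded and depend differentiably on rotations of its history. The plasticity rule and the noise level are arbitrary. We measure interference by the Fisher information that present activity carries about a rotation of older activity. (a) A network that diffuses more slowly than its short-lag interference allows must show an attractive bias when an idealized cue moves it, without a reset, to a nearby target. (b) For each log-convex decay profile of interference, the error of any readout of recent activity is bounded below by the integrated square of an associated renewal density. This bound is attained at weak noise, up to a term independent of the delay. (c) An integral test decides which of these profiles permit permanent storage. For power laws, interference must decay more slowly than the inverse of the lag. Finally, Kilpatrick's network with slow facilitation attains the bounds in (a) and (b) in the limit of weak noise and long delays.

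**Keywords:** working memory; interference; short-term facilitation; Fisher information; renewal theory

## Introduction

Reports of a remembered location show two kinds of error. Their scatter grows with the delay, as expected if a bump of persistent activity wanders along a ring attractor [1, 2]. They are also drawn toward the target of the preceding trial [3]. Kilpatrick [4] showed that short-term facilitation (STF) reproduces this attraction, and observed that it also slows the bump's wandering after an initial fast phase. Prefrontal recordings have since linked serial biases to latent traces of the previous trial [5].

Could a different synaptic mechanism provide the stability without the interference? If not, how much stability can a given amount of interference buy? These questions concern all plasticity rules at once, whereas existing theories of bump diffusion treat specified models at weak noise. Burak and Fiete [6] derived the inequality $2D\ge 1/(J\tau_u^2)$ for Poisson networks with synaptic time constant $\tau_u$, diffusion coefficient $D$ and Fisher information rate $J$. Itskov et al. [7] and Seeholzer et al. [8] calculated how short-term plasticity alters drift and diffusion, and the latter also treated distractors. Agathe-Nerine [9] proved a diffusion limit for static synapses. Serial dependence also appears in networks trained to denoise videos [10], where successive stimuli are correlated.

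We answer both questions for rotation-symmetric networks. Our lower bounds need no weak-noise expansion, separation of timescales, stationarity or Markov property. They arise from internal noise alone, so they apply even when earlier targets predict nothing about later ones.

The proofs start by rotating all activity after a chosen time, an idea taken from the Mermin–Wagner theorem [11]. We control the effect of this rotation by a Cramér–Rao argument, as in the fluctuation–response inequalities of Dechant and Sasa [12] and their non-Markovian extension by Zheng and Lu [13]. Each choice of time constrains how noise can enter the response. We optimize over all these constraints together and then construct networks that meet the resulting bound.

## Results

We first describe the class of networks and two measures of interference. We then state the general bounds and apply them to STF. Proofs are given in Methods.

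### Networks with arbitrary plasticity

Angles lie in $\mathbb S=\mathbb R/2\pi\mathbb Z$, and $R_\phi$ denotes rotation by $\phi$. At the start of a delay $[0,T]$ the network has a random state $\xi$, which may include all its synapses and earlier activity. The state for target $\theta$ is the rotation by $\theta$ of the state for target $0$. The network then emits a signal $Y$ of one of two types.

- **Spikes.** $Y$ is a point process on $(0,T]\times\mathbb S$. Neurons preferring angle $x$ fire with conditional intensity $\lambda_t(x)$.
- **Currents.** $dY_t=\lambda_t\,dt+dW_t$ in $\mathbb R^d$, where $W$ is a standard Brownian motion and rotations act by orthogonal matrices.

The rate $\lambda_t$ may be any predictable function of $\xi$ and the past signal. This allows facilitation, depression, adaptation, Hebbian learning and their combinations. For a perturbation $f$ of the rate, put $\|f\|_t^2=\int f(x)^2/\lambda_t(x)\,dx$ for spikes and $\|f\|_t^2=|f|^2$ for currents. We assume throughout:

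- **(A1) Boundedness.** The rate is bounded and, for spikes, bounded away from zero.
- **(A2) Symmetry.** $\lambda_t(R_\phi\xi,R_\phi Y)=R_\phi\lambda_t(\xi,Y)$.
- **(A3) Differentiability.** Let $\lambda_t^{s,\phi}$ be the rate at $t>s$ computed after rotating $\xi$ and the signal up to time $s$, leaving later increments unchanged. For each $s$ there is a square-integrable derivative $\dot\lambda^s_t$, in the sense that
$$\int_s^T \mathbb E\big\|\phi^{-1}(\lambda_t^{s,\phi}-\lambda_t)-\dot\lambda_t^s\big\|_t^2\,dt\to0\qquad(\phi\to0).$$

The response $r\in\mathbb S$ is any function of the signal emitted in the last $\ell$ time units, where $0<\ell<T$. For a uniformly distributed target, define
$$\rho=\mathbb E\cos(r-\theta),\qquad V=\rho^{-2}\,\mathbb E\sin^2(r-\theta).$$
We assume $\rho>0$ whenever we divide by it. The circular dispersion $V$ reduces to the mean squared error when errors are small, and always satisfies $V\le\rho^{-2}-1$.

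### Neural and behavioral measures of interference

The **neural interference** is
$$I(s,t)=\mathbb E\|\dot\lambda^s_t\|_t^2 .$$
It measures how strongly activity at time $t$ depends on the location of activity before time $s$, given the signal in between. It is related in spirit to the Fisher memory curve of Ganguli et al. [14]. At zero lag the whole rate profile rotates, so $I$ is the usual Fisher information rate for the bump position.

For example, suppose $\lambda_t(x)=\Phi(v_t(x))$, where the input $v_t$ is a linear filter of past spikes. Then
$$I(s,t)=\mathbb E\int \frac{\Phi'(v_t)^2}{\Phi(v_t)}\,(\partial_xv_t^{\rm old})^2dx,$$
where $v^{\rm old}$ is the input left by spikes before $s$. This residual input is the same whether the intervening time holds a delay, a blank interval or a new cue.

To define **behavioral bias**, let the network hold a target $\theta$ until time $s$. A new target $\theta-\Delta$ is then presented for a time $T_C$. We idealize the cue as taking control of the signal: on $(s,s+T_C]$ the signal is the one that would otherwise have been emitted, rotated by $-\Delta$. The network then runs freely until $T$. The slope of the bias curve is
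$$b(s,T_C)=\frac1\rho\,\frac{d}{d\Delta}\Big|_{\Delta=0}\mathbb E\sin\big(r-(\theta-\Delta)\big).$$
Positive values mean attraction to the old target, and $b=1$ means the new cue has no effect to first order. Let $\bar b$ be the average of $b(s,T_C)$ over onset times $s\in[0,T-T_C]$.

### Slow diffusion forces an attractive bias

Let $\bar I$ be a measurable function with $I(s,s+a)\le\bar I(a)$ for all $s$, and put $S(t)=\int_0^t\sqrt{\bar I(a)}\,da$. We express the error of an uninterrupted trial as an effective diffusion coefficient, $D=V/[2(T-T_C)]$.

**Theorem 1.** *For every network satisfying (A1)–(A3), every readout and every $0<T_C<T$,*
$$\bar b\;\ge\;1-\sqrt{2D}\;S(T_C). \tag{1}$$
*Moreover,*
$$V\;\ge\;\frac{(T-\ell)^2}{T\,S(T)^2}. \tag{2}$$

By Eq. (2), a network whose interference vanished at lags beyond $T_C$ could not diffuse more slowly than $D_C=1/[2S(T_C)^2]$ over long delays. Eq. (1) says that
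$$\bar b\ge1-\sqrt{D/D_C}.$$
Thus any mechanism that lowers diffusion to a quarter of $D_C$ produces an attractive bias with mean slope at least one half.

### Interference determines the optimal forgetting curve

We next find the smallest error compatible with a prescribed decay of interference. Call $K:[0,\infty)\to(0,1]$ a **profile** if it is twice continuously differentiable, nonincreasing and log-convex, with $K(0)=1$. Examples are mixtures of exponentials with bounded rates and the power laws $(1+a)^{-\eta}$.

Put $\kappa=-K'$, and write $*$ for convolution on $[0,\infty)$. The **renewal density** $\chi$ of $K$ is the solution of
$$\chi=\kappa+\kappa*\chi,\qquad\text{equivalently}\qquad K+K*\chi=1. \tag{3}$$

**Theorem 2.** *Let $K$ be a profile. If a network satisfies (A1)–(A3) and*
$$I(s,t)\le J\,K(t-s)^2\qquad(0\le s<t\le T), \tag{4}$$
*then every readout has*
$$V\;\ge\;\frac1J\int_\ell^T\chi(t)^2\,dt. \tag{5}$$
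*Conversely, for each $T$ and either type of signal, there are networks satisfying (A1)–(A3) and Eq. (4), with readouts, such that*
$$\limsup_{J\to\infty}JV\le\int_\ell^T\chi(t)^2\,dt+C. \tag{6}$$
*The constant $C=\ell\kappa(0)^2+\ell\,(\ell^{-1}+\kappa(0))^2$ does not depend on $T$.*

**One timescale.** If $K(a)=e^{-a/\tau_u}$, then $\chi\equiv1/\tau_u$ and $V\ge(T-\ell)/(J\tau_u^2)$. This has the form of the Burak–Fiete inequality [6], and under Eq. (4) it holds at every noise level.

**Several timescales.** If $\bar\tau=\int_0^\infty K$ is finite, $\chi$ decreases from $\kappa(0)$ to $1/\bar\tau$. The optimal error therefore grows quickly at first and more slowly later. The two phases of diffusion seen in [4] have the shape of this optimum.

**Power laws.** If $K(a)=(1+a)^{-\eta}$ with $0<\eta<1$, then $\chi(t)\sim t^{\eta-1}\sin(\pi\eta)/\pi$. The bound grows like $T^{2\eta-1}$ for $\eta>1/2$ and like $\log T$ for $\eta=1/2$. It stays finite for $\eta<1/2$.

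The last example is a case of a general dichotomy.

**Theorem 3.** *Fix a profile $K$ and a window $\ell$, and consider*
$$\int_1^\infty\Big(\int_0^tK(a)\,da\Big)^{-2}dt. \tag{7}$$
*If this integral diverges, every network satisfying (A1)–(A3) and Eq. (4) for all $T$, with a fixed $J$, forgets completely: $\rho\to0$ as $T\to\infty$, uniformly over readouts. If it converges, then for all large $J$ there are such networks, with either type of signal, for which $\inf_{T>\ell}\rho\ge1-O(1/J)$.*

Interference decaying like $a^{-p}$ therefore permits permanent storage exactly when $p<1$. Ding and Cai [15] identified the corresponding marginal exponent for a particular rotor with power-law feedback, using linearization and simulation. A related square-summability condition gives uniqueness of stationary laws for discrete processes with long memory [16].

### Short-term facilitation attains the bounds

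During the delay, the network simulated in [4] is
$$
\begin{aligned}
\tau_u\,du(x,t)&=\Big[-u+\int_{\mathbb S}\cos(x-y)\,(1+q(y,t))F(u(y,t))\,dy\Big]dt+\sigma(\cos x\,dW_1+\sin x\,dW_2),\\
\tau\,\partial_tq&=-q+\beta F(u)(q_+-q).
\end{aligned}\tag{8}
$$
Here $u$ is synaptic input, $q$ is facilitation, and all parameters are positive. We allow any smooth nondecreasing $F:\mathbb R\to[0,1]$ with bounded first and second derivatives. The signal is the noisy recurrent current, and the response is its direction, averaged over the readout window.

Suppose the noise-free network has a stationary bump
$$U(x)=A\cos x,\qquad Q=\frac{\beta q_+F(U)}{1+\beta F(U)},\qquad A>0,$$
and starts in this bump, centered at the target. Define $J=A^2/\sigma^2$ and
$$\tau_x=\frac{\tau}{1+\beta F(U(x))},\qquad \mu(dx)=\frac{\beta q_+\sin^2x\,F(U)F'(U)}{(1+\beta F(U))^2}\,dx,\qquad \bar\tau=\tau_u+\int\tau_x\,\mu(dx).$$

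**Theorem 4.** *Suppose $\tau\ge(1+\beta)(1+\beta q_+)\tau_u$. Then the network satisfies (A1)–(A3), and*
$$K(a)=e^{-a/\tau_u}+\int\frac{\tau_x}{\tau_x-\tau_u}\big(e^{-a/\tau_x}-e^{-a/\tau_u}\big)\mu(dx) \tag{9}$$
*is a profile with integral $\bar\tau$. As $\sigma\to0$ at fixed $T$, we have $I(s,t)/J\to K(t-s)^2$ uniformly, and Eq. (6) holds.*

*If we take $\bar I(a)=\sup_sI(s,s+a)$ and then let $T\to\infty$, we have $2DJ\to\bar\tau^{-2}$, and both sides of Eq. (1) converge to $\bar\tau^{-1}\int_{T_C}^\infty K$.*

For the parameters of [4], the condition on $\tau$ reads $100\ge1.0302$. In this limit, no other plasticity rule with the same interference diffuses more slowly. Theorem 4 also shows that the constant in Eq. (1) cannot be improved.

### The bias survives a blank intertrial interval

Theorem 1 has no gap between trials. For STF we can include one, in the regime of weak and slow facilitation. Start the noise-free network in its stationary bump centered at $\Delta$. Set the firing rate to zero for a time $T_I$, hold $u=U$ for a time $T_C$, and then release the network.

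**Proposition 5.** *Suppose the network with $\beta=0$ has a bump $U_0=A_0\cos x$, $A_0>0$, whose amplitude is linearly stable. Let $\beta,\tau_u\to0$ with their ratio fixed, and take the stationary bump near $U_0$. Let $D$ and $D_0$ be the weak-noise diffusion coefficients $1/(2J\bar\tau^2)$ with and without facilitation. In this limit, the slope $b(t)$ of the bump position with respect to $\Delta$ at $\Delta=0$ is nondecreasing in the delay $t$, and*
$$\lim_{t\to\infty}b(t)\;\ge\;e^{-(T_I+T_C)/\tau}\Big(1-\sqrt{D/D_0}\Big), \tag{10}$$
*with equality when $T_I=0$.*

## Discussion

A noisy network can average out recent fluctuations only by relying on older activity. Rotation symmetry turns this observation into a quantitative constraint, and STF meets that constraint with no loss at weak noise.

### Experimental predictions

Eq. (10) relates two quantities that are usually measured separately. If facilitation slows diffusion fourfold, the long-delay bias slope should be at least $\tfrac12e^{-(T_I+T_C)/\tau}$. A manipulation that removes the bias at short intertrial intervals, while leaving $\tau$ unchanged, should also remove the stabilization.

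Kilpatrick [4] suggested that recall errors might saturate under STF. By Theorem 3, exponentially fading interference cannot keep performance above chance indefinitely. In a symmetric network, a true plateau requires very long-lived traces.

### Relation to probabilistic inference

A Kalman filter that observes a target with information rate $J$, and believes it diffuses with coefficient $D$, has steady-state gain $\sqrt{2DJ}$. After a cue of length $T_C$, it leaves weight $e^{-T_C\sqrt{2DJ}}$ on its previous estimate.

Log-convexity gives $\int_c^\infty K\ge\bar\tau K(c)$, and hence $\bar\tau^{-1}\int_c^\infty K\ge e^{-c/\bar\tau}$. In the limit of Theorem 4, therefore, $\bar b\ge e^{-T_C\sqrt{2DJ}}$. The facilitating network is at least as biased as an ideal observer who believes the world drifts as fast as the network's own memory. An apparently Bayesian bias need not reflect any belief about the sequence of targets.

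### Limits of the tradeoff

Theorem 1 concerns the slope of the bias at small angles, under an idealized cue. It does not bound the peak bias. A circuit that actively erases its slow variables after each response can avoid bias in the usual task, although Theorems 2 and 3 still govern its delay period. Our result for blank intervals is restricted to STF. Finally, the symmetry assumption excludes networks that gain stability from discrete attractors.

### Conclusions

In rotation-symmetric networks, the persistence of old activity sets a sharp limit on memory precision. Without a reset, stability gained from traces that outlast the cue must appear as attraction to the previous target.

## Online Methods

### Likelihood of a rotated signal

Let $P$ be the law of $\omega=(\xi,Y)$ for target $0$, with natural filtration $\mathcal F_t$. Identities between functions of $Y$ are understood up to null sets of the Poisson or Wiener law. For predictable $f$, define
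$$\mathcal M[f]_t=\int_0^t\!\!\int\frac{f}{\lambda}\,\big(Y(dt',dx)-\lambda\,dx\,dt'\big)\quad\text{or}\quad\int_0^tf\cdot(dY-\lambda\,dt'),$$
for spikes and currents respectively. We use three standard facts [17, Chapters II and III].

1. $\mathbb E\big(\mathcal M[f]_t\mathcal M[\tilde f]_t\big)=\int_0^t\mathbb E\langle f,\tilde f\rangle_{t'}\,dt'$ for square-integrable $f,\tilde f$.
2. Every square-integrable $\mathcal F_T$-measurable variable equals its conditional mean given $\xi$ plus some $\mathcal M[f]_T$.
3. The process with the same initial law and another rate $\lambda'$ satisfying (A1) has density $L$ relative to $P$, where $L_0=1$ and $dL_t=L_{t-}\,d\mathcal M[\lambda'-\lambda]_t$.

Fix $s$, and obtain $\omega'$ from $\omega$ by rotating the increments after $s$ by $\phi$. By (A2), the signal of $\omega'$ has rate
$$R_\phi\lambda_t(\omega)=\lambda_t(R_\phi\omega)=\lambda_t^{s,\phi}(\omega')\qquad(t>s).$$
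Its density $L^\phi$ therefore solves $dL^\phi=L^\phi_-\,dN^\phi$, where $N^\phi=\mathcal M[1_{t>s}(\lambda^{s,\phi}-\lambda)]$. By (A3), $N^\phi/\phi$ converges in $L^2$ to $N^s=\mathcal M[1_{t>s}\dot\lambda^s]$. We claim that
$$(L^\phi_t-1)/\phi\to N^s_t\quad\text{in }L^1(P). \tag{11}$$

Let $\zeta$ be the first time at which $L^\phi\ge2$. Then
$$L^\phi_{t\wedge\zeta}-1=\int_0^t1_{t'\le\zeta}\,L^\phi_{t'-}\,dN^\phi$$
has second moment $O(\phi^2)$. The integrand is bounded by $2$ and, by Doob's inequality, tends to $1$ uniformly in probability. Hence $(L^\phi_{t\wedge\zeta}-1)/\phi\to N_t^s$ in $L^2$. Since $L^\phi_\zeta\ge2$ on $\{\zeta\le t\}$, optional stopping gives
$$\mathbb E|L^\phi_t-L^\phi_{t\wedge\zeta}|\le2\,\mathbb E[L^\phi_\zeta;\zeta\le t]\le4\,\mathbb E(L^\phi_{t\wedge\zeta}-1)^2=O(\phi^2).$$
This proves Eq. (11).

### Deriving the bias inequality (Theorem 1)

Average the readout over targets:
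$$Z(\omega)=\frac1{2\pi}\int_{\mathbb S}e^{i(r(R_\theta\omega)-\theta)}\,d\theta .$$
Then $|Z|\le1$, $Z(R_\phi\omega)=e^{i\phi}Z(\omega)$ and $\operatorname{Re}\mathbb EZ=\rho$. Jensen's inequality gives $\mathbb E(\operatorname{Im}Z)^2\le\rho^2V$.

Write $\operatorname{Im}Z=\mathbb E[\operatorname{Im}Z\mid\xi]+\mathcal M[f]_T$, and set $g(t)=\rho^{-1}(\mathbb E\|f_t\|_t^2)^{1/2}$. By the isometry,
$$\int_0^Tg(t)^2\,dt\le V. \tag{12}$$

For old target $0$, the cue protocol with onset $s$ and duration $c$ has density $L^{-\Delta}_{s+c}$. Averaging over the old target,
$$\mathbb E\,e^{i(r-\theta+\Delta)}=e^{i\Delta}\,\mathbb E\big[Z\,L_{s+c}^{-\Delta}\big].$$
Eq. (11) lets us differentiate at $\Delta=0$. Taking imaginary parts gives the identity
$$\rho\,(1-b(s,c))=\mathbb E[\operatorname{Im}Z\;N^s_{s+c}]=\int_s^{s+c}\mathbb E\langle f_t,\dot\lambda^s_t\rangle_t\,dt. \tag{13}$$
By Cauchy–Schwarz,
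$$1-b(s,c)\le\int_s^{s+c}\sqrt{I(s,t)}\,g(t)\,dt. \tag{14}$$
For $0\le a\le c$, Eq. (12) gives $\int_0^{T-c}g(s+a)\,ds\le\sqrt{(T-c)V}$. Averaging Eq. (14) over $s$, with $c=T_C$, proves Eq. (1).

Now take $s\le T-\ell$ and $c=T-s$. The whole readout window is rotated, so $\mathbb E[ZL_T^{-\Delta}]=e^{-i\Delta}\mathbb EZ$ and $b=0$. Therefore
$$1\le\int_s^T\sqrt{I(s,t)}\,g(t)\,dt\qquad\text{for every }s\in[0,T-\ell]. \tag{15}$$
Integrating in $s$ gives $T-\ell\le S(T)\int_0^Tg\le S(T)\sqrt{TV}$, which is Eq. (2). ∎

### Properties of the renewal density

For a profile $K$, the hazard rate $h=\kappa/K$ is nonnegative and nonincreasing. Hence $K(a+a')\ge K(a)K(a')$. The Neumann series for Eq. (3) shows that $\chi$ is nonnegative and continuously differentiable. Also
$$\chi(t)=\kappa(t)+(\kappa*\chi)(t)\ge h(t)\,[K(t)+(K*\chi)(t)]=h(t). \tag{16}$$

The density $\chi$ is nonincreasing. This is due to Brown [18], and we include a short proof. Differentiating the two forms of Eq. (3) gives
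$$\chi'=\kappa'+\chi(0)\kappa+\kappa*\chi',\qquad 0=-\kappa+\chi(0)K+K*\chi'.$$
Subtract $h(t)$ times the second equation from the first:
$$\chi'(t)=h'(t)K(t)+\int_0^tK(t-t')\,[h(t-t')-h(t)]\,\chi'(t')\,dt'.$$
The forcing is nonpositive and the kernel is nonnegative, so iteration gives $\chi'\le0$.

If $\bar\tau=\int_0^\infty K<\infty$, dominated convergence in Eq. (3) gives $\chi(\infty)=1/\bar\tau$. For $K=(1+a)^{-\eta}$ with $0<\eta<1$, Laplace transforms satisfy $1+\hat\chi(p)=1/(p\hat K(p))\sim p^{-\eta}/\Gamma(1-\eta)$ as $p\to0$. The Tauberian theorem for monotone densities [19, Section XIII.5] gives $\chi(t)\sim t^{\eta-1}/[\Gamma(\eta)\Gamma(1-\eta)]$, as stated in Results.

### Deriving the lower bound on error (Theorem 2)

Put $\tilde g(z)=\sqrt J\,g(T-z)$. Eqs. (4), (12) and (15) become
$$\int_0^T\tilde g^2\le JV,\qquad (K*\tilde g)(y)\ge1\quad(\ell\le y\le T). \tag{17}$$
We combine these constraints using a positive measure. Define
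$$H(y)=\chi(y)+\int_0^{T-y}\chi(y+w)\chi(w)\,dw,\qquad0\le y\le T.$$
Since $\chi$ is nonnegative and nonincreasing, so is $H$. There is thus a positive measure $\nu$ on $[0,T]$ with $\nu([y,T])=H(y)$. Fubini's theorem and Eq. (3) give
$$\int_z^T\kappa(y-z)H(y)\,dy=\int_0^{T-z}\chi(z+w)\,(\kappa+\kappa*\chi)(w)\,dw=H(z)-\chi(z).$$
Using $K(a)=1-\int_0^a\kappa$, we obtain
$$\int_{[z,T]}K(y-z)\,\nu(dy)=\chi(z).$$

Let $k_\ell(z)=\int_{[\max(z,\ell),T]}K(y-z)\,\nu(dy)$. Then $0\le k_\ell\le\chi$, with $k_\ell=\chi$ on $[\ell,T]$. Since $K*\chi\le1$,
$$\int_\ell^T\chi^2\le\int_0^Tk_\ell^2\le\int_0^Tk_\ell\,\chi=\int_{[\ell,T]}(K*\chi)\,d\nu\le H(\ell). \tag{18}$$
Integrating the constraints in Eq. (17) against $\nu$ over $[\ell,T]$ gives
$$H(\ell)\le\int_0^Tk_\ell\,\tilde g\le\sqrt{H(\ell)\,JV}.$$
Hence $JV\ge H(\ell)$, and Eq. (18) proves Eq. (5). ∎

### Constructing networks that attain the bound

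For spikes, take
$$\lambda_t(x)=n\,e^{\cos(x-\vartheta_t)},\qquad X_t=\int_0^t\!\!\int e^{ix}\,Y(dt',dx),$$
with $n$ chosen so that $n\int\sin^2x\,e^{\cos x}dx=J$. For currents, identify $\mathbb R^2$ with $\mathbb C$ and take $\lambda_t=\sqrt J\,e^{i\vartheta_t}$ and $X=\sqrt J\,Y$. In both cases the initial state is $\vartheta_0=\theta$, and
$$\vartheta_t=\vartheta_0+\frac1J\int_{(0,t)}\chi(t-t')\operatorname{Im}\big(e^{-i\vartheta_{t'}}dX_{t'}\big). \tag{19}$$
For spikes this is a recursion from one spike to the next. For currents it is a stochastic Volterra equation with a continuously differentiable kernel and Lipschitz coefficients, solved under the Wiener law by Picard iteration. Conditions (A1) and (A2) hold by construction.

Under $P$,
$$e^{-i\vartheta}\,dX=J\,dt+d\tilde B+i\,dB,$$
where $B$ and $\tilde B$ are real martingales with predictable variations $Jt$ and $c_0Jt$. For currents, $c_0=1$. For spikes, we use $\int\cos x\,e^{\cos x}dx=\int\sin^2x\,e^{\cos x}dx$ and find
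$$c_0=\frac{\int\cos^2x\,e^{\cos x}dx}{\int\sin^2x\,e^{\cos x}dx}\approx1.24<2.$$
In particular, $\vartheta_t=J^{-1}\int_0^t\chi(t-t')\,dB_{t'}$.

**Interference.** Let $k_t$ be the derivative of $\vartheta_t$ under rotation of the history up to $s$. Differentiating Eq. (19) gives
$$k_t=1-\int_s^t\chi(t-t')\,k_{t'}\,(dt'+J^{-1}d\tilde B_{t'}). \tag{20}$$
The derivative exists in $L^2$, so (A3) holds. For spikes, the difference quotients are dominated by $(1+\chi(0)/J)$ raised to the total spike count, which is Poisson. For currents, the Burkholder and Gronwall inequalities show that the change in $\vartheta_t$ is $O(\phi)$ in $L^4$ and differs from $\phi k_t$ by $O(\phi^2)$ in $L^2$. In both cases $I(s,t)=J\,\mathbb Ek_t^2$.

Subtract from Eq. (20) its convolution with $\kappa$ over $[s,t]$. By Eq. (3) and the stochastic Fubini theorem,
$$k_t=K(t-s)-J^{-1}\int_s^t\kappa(t-t')\,k_{t'}\,d\tilde B_{t'}.$$
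Set $w(a)=\mathbb Ek_{s+a}^2/K(a)^2$. The isometry and $K(a-a')K(a')\le K(a)$ give $w\le1+(2/J)\,h^2*w$. Write $E_T=\int_0^T\chi^2$. By Eq. (16), whenever $J>2E_T$,
$$I(s,t)\le\frac{J\,K(t-s)^2}{1-2E_T/J}. \tag{21}$$

**Readout.** Take $r=\arg G$, chosen arbitrarily if $G=0$, where
$$G=\frac{X_T-X_{T-\ell}}{J\ell}=\frac1\ell\int_{T-\ell}^Te^{i\vartheta}dt+\frac1{J\ell}\int_{T-\ell}^Te^{i\vartheta}(d\tilde B+i\,dB).$$
For any complex $G$,
$$|e^{ir}-1|\le2|G-1|,\qquad|\sin r-\operatorname{Im}G|\le2|G-1|^2. \tag{22}$$
Since $\mathbb E\vartheta_t^2\le E_T/J$, the first inequality yields
$$1-\rho\le2\,\mathbb E|G-1|^2\le\frac2J\Big(\sqrt{E_T}+\sqrt{3/\ell}\Big)^2. \tag{23}$$
At fixed $T$, Burkholder's inequality shows that $\vartheta_t$ and $G-1$ are $O(J^{-1/2})$ in $L^4$. Expanding $e^{i\vartheta}$ and using Eq. (22), we find
$$\sin r=\frac1J\int_0^T\psi(T-t)\,dB_t+O(J^{-1})\ \text{ in }L^2,\qquad \psi(z)=\frac1\ell\Big[1_{z<\ell}+\int_{(z-\ell)_+}^z\chi\Big]. \tag{24}$$
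Thus $JV\to\int_0^T\psi^2$.

We have $\psi(z)\le\ell^{-1}+\chi(0)$ for $z<\ell$, and $\psi(z)\le\chi(z-\ell)$ otherwise. Since $\chi(0)=\kappa(0)$, this gives $\int_0^T\psi^2\le\int_\ell^T\chi^2+C$. Finally, relabel each network by the constant $J/(1-2E_T/J)$ in Eq. (21). Its ratio to $J$ tends to $1$, so Eqs. (4) and (6) both hold. This completes the proof of Theorem 2. ∎

### Threshold for permanent storage (Theorem 3)

Monotonicity of $\chi$ and Eq. (3) give $\chi(t)\int_0^tK\le1$. Integrating Eq. (3) gives $t\le(1+\int_0^t\chi)\int_0^tK$. Hence
$$\chi(t)\le\Big(\int_0^tK\Big)^{-1}\le\frac1t+\frac1t\int_0^t\chi.$$
Hardy's inequality states that $\int_0^\infty(t^{-1}\int_0^t\chi)^2dt\le4\int_0^\infty\chi^2$. So the integral (7) converges exactly when $E_\infty<\infty$.

If $E_\infty=\infty$, Eq. (5) gives $\rho^2\le(1+J^{-1}\int_\ell^T\chi^2)^{-1}\to0$. Readouts with $\rho<0$ are covered by replacing $r$ with $r+\pi$.

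If $E_\infty<\infty$, use the network (19) with parameter $J/2$, where $J>8E_\infty$. This network does not depend on $T$. Eq. (21) gives Eq. (4) at all times, and Eq. (23) gives $1-\rho=O(1/J)$ uniformly in $T$. ∎

### Weak-noise limit of the facilitating network (Theorem 4)

Write $u(x,t)=\operatorname{Re}(z_te^{-ix})$ and $m_t=\int e^{iy}(1+q)F(u)\,dy$. With $W=W_1+iW_2$, the first line of Eq. (8) becomes
$$\tau_u\,dz=-z\,dt+\sigma\,dY,\qquad dY=\sigma^{-1}m_t\,dt+dW.$$
Both $z$ and $q$ are functions of the initial state and the past of $Y$, and $0\le q\le q_+$. Thus $\lambda=m/\sigma$ satisfies (A1) and (A2).

Rotating the history up to $s$ rotates $(z_s,q_s)$. With later increments of $Y$ fixed, the state depends smoothly on the rotation angle. Its derivative is bounded by a constant times $|z_s|+\|\partial_xq_s\|_\infty$, which has all moments. Dominated convergence gives (A3).

The drift has bounded first and second derivatives in $(z,q)\in\mathbb C\times C(\mathbb S;[0,q_+])$. Put $W^*=\sup_{t\le T}|W_t|$. Gronwall's inequality shows that the state differs from the stationary bump by $O(\sigma W^*)$, and from its linear approximation by $O(\sigma^2W^{*2})$. Differentiating the $q$ equation in $x$ shows in the same way that $\partial_xq\to Q'$ uniformly, in every $L^p$. We may therefore compute both the fluctuations of $m$ and its rotational derivative from the linearization, uniformly in $s\le t\le T$.

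**Linearization.** Even and odd perturbations decouple. The odd ones have the form
$$\delta u=A\,p(t)\sin x,\qquad \delta q=-Q'(x)\,p_x(t).$$
Set $\alpha=\mu(\mathbb S)$. Integrating $A=\int\cos x\,(1+Q)F(U)\,dx$ by parts gives
$$\int\sin^2x\,(1+Q)F'(U)\,dx=1-\alpha. \tag{25}$$
With $dy=(\sigma/A)\operatorname{Im}d(\delta Y)$, the linearized equations are then
$$\tau_u\,dp=-p\,dt+dy,\qquad\tau_x\dot p_x=p-p_x,\qquad\frac{\operatorname{Im}\delta m}{A}=(1-\alpha)p+\int p_x\,\mu(dx). \tag{26}$$

Eq. (25) and the definition of $\mu$ imply $\alpha\le\beta q_+(1-\alpha)$. The hypothesis on $\tau$ therefore gives
$$\tau_u/\tau_x\le(1+\beta q_+)^{-1}\le1-\alpha.$$
So $\tau_x>\tau_u$ and $\int\tau_x(\tau_x-\tau_u)^{-1}\mu(dx)\le1$. Eq. (9) is thus a mixture of exponentials with nonnegative weights, and hence a profile. Its integral is $\bar\tau$.

A unit rotation of the past sets $p=p_x=1$ at time $s$, with $dy=0$ afterward. Solving Eq. (26) gives $\delta m/A=iK(t-s)$. Hence
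$$\dot\lambda^s_t/\sqrt J\to iK(t-s)\quad\text{in }L^2,\text{ uniformly in }s\le t\le T. \tag{27}$$
This proves the claim about $I$.

**Error and bias.** The state $p=p_x=1$ is stationary under the input $dy=dt$. The step response of Eq. (26) is therefore $1-K$, and its impulse response is $\kappa$. In the freely running network,
$$dy=\frac{\operatorname{Im}\delta m}{A}\,dt+J^{-1}dB,\qquad B=\sqrt J\,W_2.$$
By Eq. (3), $\operatorname{Im}\delta m_t/A=J^{-1}\int_0^t\chi(t-t')\,dB_{t'}$. The response is the argument of
$$G=\frac1\ell\int_{T-\ell}^T\frac{m_t}{A}\,dt+\frac{W_T-W_{T-\ell}}{\ell\sqrt J},$$
so Eq. (22) again gives $\rho\to1$ and Eq. (24). Eq. (6) follows as before.

Here $Z=e^{ir}$ almost surely. Substituting Eqs. (24) and (27) into Eq. (13) gives, uniformly in $s$,
$$1-b(s,T_C)\to\int_0^{T_C}K(a)\,\psi(T-s-a)\,da.$$
The function $\psi$ is bounded and tends to $1/\bar\tau$. Letting $T\to\infty$ yields
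$$2DJ\to\bar\tau^{-2},\qquad 1-\bar b\to\bar\tau^{-1}\int_0^{T_C}K.$$
Since $S(T_C)/\sqrt J\to\int_0^{T_C}K$, both sides of Eq. (1) have the stated limit. ∎

### Including a blank interval (Proposition 5)

Write $z=A(t)e^{i\vartheta}$ and $q=\beta q_+v$, so that $0\le v\le1$. Let $\Psi(A)=\int\cos y\,F(A\cos y)\,dy$. The hypothesis says that $\Psi(A_0)=A_0$ and $\Psi'(A_0)<1$. The implicit function theorem gives a stationary bump with amplitude $A_0+O(\beta)$.

After release, $\tau_u\dot A=-A+\Psi(A)+O(\beta)$, so $A(t)=A_0+O(\beta)$ at all times. Put $F_0=F(U_0)$. By Gronwall's inequality, on bounded time intervals $(\vartheta,v)$ converges to the solution of
$$\dot\vartheta=\frac{\beta q_+}{\tau_uA_0}\int\sin y\,F_0(y)\,v(y+\vartheta,t)\,dy,\qquad\tau\,\partial_tv=-v+F_0(y-\vartheta).$$
The initial data are $\vartheta(0)=0$ and
$$v(y,0)=w_0F_0(y-\Delta)+(1-e^{-T_C/\tau})F_0(y),\qquad w_0=e^{-(T_I+T_C)/\tau}.$$

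At $\Delta=0$ the solution is $\vartheta=0$ and $v=n(t)F_0$, where $\tau\dot n=1-n$ and $0\le n\le1$. Its derivatives in $\Delta$ are $b(t)$ and $-w(t)F_0'$, where $b(0)=0$, $w(0)=w_0$ and
$$\tau\dot b=\gamma\,(w-nb),\qquad\tau\dot w=b-w,\qquad\gamma=\frac{\tau\beta q_+}{\tau_u}\int\sin^2y\,F(U_0)F'(U_0)\,dy.$$
It follows that
$$\tau\frac{d}{dt}(w-nb)=-(1+\gamma n)(w-nb),$$
so $w-nb\ge w_0e^{-(1+\gamma)t/\tau}$. Hence $b$ is nondecreasing and
$$b(t)\ge w_0\,\frac{\gamma}{1+\gamma}\,\big(1-e^{-(1+\gamma)t/\tau}\big).$$
Equality holds if $T_I=0$, because then $n\equiv1$. In the same limit $\bar\tau/\tau_u\to1+\gamma$ and $A\to A_0$, so $\sqrt{D/D_0}\to1/(1+\gamma)$. This proves Eq. (10). ∎
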